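# How Many Thresholds Does Volunteer Engagement Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit organization can keep its volunteer shifts filled by switching on costly engagement activities as its sign-up list shortens. Ata, Tongarlak, Lee and Field showed that the optimal policy in a Brownian model of this problem has one threshold for each activity. We determine how much this policy can gain over simpler ones in that model, in the worst case over all menus of activities. Let $R$ be the ratio of the idleness penalty to the unit cost of the cheapest activity.

First, the largest possible ratio of the best static cost to the optimal cost is asymptotic to $\sqrt{R/(e\log R)}$ as $R\to\infty$, when static policies may use fractional intensities. Second, consider policies with $K$ thresholds and put $t=(\log R)/K$. When $K\to\infty$ and $t$ stays bounded away from zero, the worst-case ratio is
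$$\left(\frac{\sinh(t/2)}{t/2}\right)^{1+o(1)}.$$
The lower bound comes from an explicit menu. It holds for every non-anticipating policy that uses at most $K+1$ combinations of activities. The upper bound is attained by bundling activities of similar cost. Consequently, no fixed number of thresholds guarantees a constant factor. For any given factor above one, a number proportional to $\log R$ is necessary and sufficient as $R\to\infty$, and we identify the constant of proportionality.

## 1 Introduction

Food banks and similar organizations depend on people who decide for themselves when to work. An organization can influence this supply through newsletters, orientations, talks and other engagement activities. These differ widely in what they cost per additional sign-up, and an unfilled shift can cost far more than any of them.

Ata et al. (2023) study this trade-off with a queueing network and its Brownian approximation. Their solution is a nested threshold policy: each activity has its own threshold, and more expensive activities start at shorter sign-up lists. In their food bank simulation, it costs 16.2% less than the best policy that keeps each activity permanently on or off.

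This leaves two questions. How large can the gain from dynamic engagement be for other organizations? And how much of the nested structure is needed to obtain it? A manager might prefer two or three operating modes to a separate trigger for each activity. Results on dynamic pricing suggest that two modes could be enough.

In this paper, we answer both questions for the Brownian model. We fix only the ratio $R$ of the idleness penalty to the unit cost of the cheapest activity, and take the worst case over everything else.

For static policies with fractional intensities, the worst-case cost ratio is $(1+o(1))\sqrt{R/(e\log R)}$ as $R\to\infty$ (Theorem 1). Two activities suffice to attain it. No other menu or dynamic policy gives an asymptotically larger gain.

For policies with $K$ thresholds, the answer is governed by
$$\Psi(t)=\frac{\sinh(t/2)}{t/2}.$$
If $K\to\infty$ and $(\log R)/K$ stays bounded away from zero, the worst-case ratio is $\Psi((\log R)/K)^{1+o(1)}$ (Theorem 2). Thus a fixed guarantee $\gamma>1$ requires $(1+o(1))\log R/\Psi^{-1}(\gamma)$ thresholds as $R\to\infty$. Any fixed number of thresholds can lose a positive power of $R$.

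Methodologically, we use the logarithm of the marginal value of work as the independent variable in the Bellman equation. For the lower bound, we construct a menu on which every scale of marginal cost matters equally. For the upper bound, we show that on any menu the solution is nearly linear in this variable over all but a vanishing fraction of the relevant scales. There, the loss from bundling is controlled by a ratio of an arithmetic to a geometric mean.

**Literature Review.** The model is that of Ata et al. (2023). It belongs to the work on drift-rate control that includes Ata, Harrison and Shepp (2005). Those papers characterize the optimal policy for a given cost function. Our Lemma 1 adapts the shooting argument of Ata et al. (2023) to a restricted set of drifts.

A second stream gives constant-factor guarantees for static pricing. See Besbes, Elmachtoub and Sun (2022) for reusable resources and Bergquist and Elmachtoub (2023) for queues. Jin and Li (2026) bound the worst-case revenue lost by using a limited number of prices in price discrimination. These guarantees are measured against revenue or profit. In the cost problem considered here, no constant guarantee exists for a fixed number of levels.

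The closest results concern two-level policies. Kim and Randhawa (2018) show that two prices obtain most of the benefit of dynamic pricing in a large queue. Balseiro, Ma and Zhang (2023) show that, for reusable resources, two prices attain the best loss rate among stock-dependent policies, up to logarithmic factors. Qu and Varma (2026) prove that two arrival rates lose the square root of a logarithmic factor under strictly concave rewards. These papers fix the reward function before taking a limit. We take the worst case over cost functions and determine how it depends on the number of levels.

Finally, rounding to a well-shifted geometric grid is classical. It underlies the power-of-two policies of Roundy (1985), whose constant $1/(\sqrt2\log 2)$ equals $\Psi(\log 2)$, and the randomized rounding of Teo and Bertsimas (2001). Our Lemma 5 uses that idea. Here, changing one threshold changes the stationary distribution, and hence the cost of every activity. Our contribution is to control this interaction and to prove a matching lower bound.

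## 2 Model

We use the workload formulation of Ata et al. (2023, Section 3). There are $L$ activities. Activity $l$ raises the drift of the workload by $\eta_l>0$ at cost rate $c_l\eta_l$. The penalty per unit of idleness is $p$, and
$$0<c_1<\dots<c_L<p.$$
The drift without engagement is $\theta_0<0$. Put $\theta_l=\theta_0+\eta_1+\dots+\eta_l$ and $A=[\theta_0,\theta_L]$. The cheapest way to obtain drift $\theta\in A$ costs $c(\theta)$, where $c(\theta_0)=0$ and $c$ has slope $c_l$ on $[\theta_{l-1},\theta_l]$.

A policy is a non-anticipating process $\theta(\cdot)$ with values in $A$. The workload satisfies
$$W(T)=X(T)+\int_0^T\big(\theta(r)-\kappa W(r)\big)\,dr+U(T)\ge0 .$$
Here $X$ is a driftless Brownian motion with variance parameter $\sigma^2>0$, and $\kappa>0$. The idleness process $U$ is continuous and nondecreasing, starts at zero, and increases only when $W=0$. The cost of a policy is
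$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^Tc(\theta(r))\,dr+pU(T)\Big].$$
Let $\beta^*$ be the optimal cost.

**Definition (Simple policies).** Let $\beta_K$ be the infimum of the costs of policies that take values in a fixed set $S\subset A$ with $|S|\le K+1$.

A *threshold policy* runs activity $l$ at full intensity exactly when $W<\tau_l$, where $\infty\ge\tau_1\ge\dots\ge\tau_L\ge0$. Its number of thresholds is the number of distinct $\tau_l$ in $(0,\infty)$. Let $\bar\beta_K$ be the infimum of the costs of threshold policies with at most $K$ thresholds.

Clearly $\beta^*\le\beta_K\le\bar\beta_K$. Any combination of activities that yields drift $\theta$ costs at least $c(\theta)$. A lower bound on $\beta_K$ therefore covers any $K+1$ combinations, nested or not and fractional or not, with any history-dependent switching rule. Define
$$\Gamma_K(R)=\sup\frac{\beta_K}{\beta^*},\qquad \bar\Gamma_K(R)=\sup\frac{\bar\beta_K}{\beta^*},$$
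where the suprema are over all instances with $p/c_1\le R$.

Measure time in units of $1/\kappa$ and workload in units of $\sigma/\sqrt{2\kappa}$. Both $p$ and $c_l$ are prices per unit of workload, so their ratios do not change. After also rescaling money, we may assume throughout that
$$\kappa=1,\qquad \sigma^2=2,\qquad c_1\ge1,\qquad p=R.$$
We write $\ell=\log R$, with natural logarithms.

Suppose the drift is a step function $\theta(w)$ of the workload. The standard stationary formula for a reflected diffusion gives its cost as
$$\frac{R\,\nu(0)+\int_0^\infty c(\theta(w))\nu(w)\,dw}{\int_0^\infty\nu(w)\,dw},\qquad \nu(w)=\exp\int_0^w(\theta(x)-x)\,dx. \tag{1}$$

Let $g$ and $\Phi$ be the standard normal density and distribution function, and put $h=g/\Phi$. By (1), a constant drift $\theta$ costs $c(\theta)+Rh(\theta)$. The function $h$ is convex with $-1<h'<0$ (Sampford 1953). Direct differentiation gives $h'(\theta)=-h(\theta)(\theta+h(\theta))$.

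## 3 The Bellman Equation with Restricted Engagement Levels

For a nonempty finite set $S\subset A$, let
$$\phi_S(y)=\max_{\theta\in S}\{\theta y-c(\theta)\},$$
and let $\psi_S(y)$ be the smallest maximizer. The results of this section are proved in Supplement A.

**Lemma 1.** *There are a constant $\beta_S$ and a continuously differentiable function $y_S$ on $[0,\infty)$ such that*
$$-y_S'(w)=\beta_S+\phi_S(y_S(w))-w\,y_S(w),\qquad y_S(0)=R, \tag{2}$$
*with $y_S'<0$ and $y_S(\infty)=0$. Every policy with values in $S$ costs at least $\beta_S$. The policy $\psi_S(y_S(W))$ costs exactly $\beta_S$. If $S=\{\theta_0,\dots,\theta_L\}$, then $\beta_S=\beta^*$.*

The function $y_S$ is the marginal value of work. For $S=\{\theta_0,\dots,\theta_L\}$ we drop the subscript. Then
$$\phi(y)=\theta_0y+\sum_l\eta_l(y-c_l)^+,$$
and $\theta^*(w)=\psi(y(w))$ is the policy of Ata et al. (2023), with $y(\tau_l)=c_l$. In their notation, $y=p-v$.

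For $s\le\ell$, let $w_S(s)$ be the workload at which $y_S=e^s$. Let $z_S(s)$ be the value of $-y_S'/y_S$ there. With a dot for $d/ds$, equation (2) becomes
$$\dot w_S=-\frac1{z_S},\qquad z_S(s)=\beta_Se^{-s}+e^{-s}\phi_S(e^s)-w_S(s)>0,\qquad w_S(\ell)=0. \tag{3}$$

We also need a comparison with a constant drift.

**Lemma 2.** *Let $\vartheta,C\in\mathbb R$ and $w\ge0$. If $\phi_S(v)\le\vartheta v-C$ for $0<v\le y_S(w)$, then*
$$\beta_S-C\ge y_S(w)\,h(\vartheta-w).$$
*The statement also holds with both inequalities reversed.*

## 4 The Worst-Case Value of the Nested Threshold Policy

Our first result gives the largest possible gain over static engagement. It is proved in Supplement B.

**Theorem 1.** *As $R\to\infty$,*
$$\Gamma_0(R)=(1+o(1))\sqrt{\frac{R}{e\log R}},$$
*and instances with two activities attain this asymptotic value. For static policies that keep each activity fully on or fully off, $\bar\Gamma_0(R)=R$ for every $R>1$.*

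The second statement reflects only the lumpiness of an on/off decision. The first measures the value of responding to the sign-up list. Our main result treats policies with many thresholds.

**Theorem 2.** *Fix $t_0>0$. As $K\to\infty$, uniformly over $R\ge e^{t_0K}$, both $\log\Gamma_K(R)$ and $\log\bar\Gamma_K(R)$ equal*
$$(1+o(1))\,\log\Psi\!\left(\frac{\log R}{K}\right).$$

**Corollary 1.**

*(i) Fix $\gamma>1$. As $R\to\infty$, the smallest $K$ with $\Gamma_K(R)\le\gamma$ is $(1+o(1))\log R/\Psi^{-1}(\gamma)$. The same holds for $\bar\Gamma_K$.*

*(ii) For every fixed $K\ge0$,*
$$0<\liminf_{R\to\infty}\frac{\log\Gamma_K(R)}{\log R}\le\limsup_{R\to\infty}\frac{\log\bar\Gamma_K(R)}{\log R}.$$
*Both limits are $(1+o(1))/(2K)$ as $K\to\infty$.*

### 4.1 A Hard Menu and a Matching Policy

Theorem 2 and Corollary 1 follow from two propositions (see Supplement E). The first gives a single menu that is hard for all $K$ at once.

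**Proposition 1.** *For each $\varepsilon\in(0,1/2)$ there are $J$ and $R_0$ with the following property. For every $R\ge R_0$, there is an instance with $p/c_1=R$ such that*
$$\log\frac{\beta_K}{\beta^*}\ge(1-\varepsilon)^5\log\Psi\!\left(\frac{\ell}{K+J}\right)-\varepsilon\qquad\text{for all }K\ge0 .$$

The menu has one cheap activity and a geometric sequence of more expensive ones. Linearizing (3) shows how sensitive the optimal cost is to an error in $\phi$ at each scale $s$. We make the capacity available at that scale inversely proportional to this sensitivity. A policy with few levels then has no scale that it can afford to neglect. Supplement C gives the construction.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $t_0>0$. There is a $k_0$ with the following property. If $t\ge t_0$ and $k=\ell/t\ge k_0$, then every instance with $p/c_1\le R$ has a threshold policy with at most $(1+\varepsilon)k$ thresholds and cost at most $\Psi(t)e^{2\varepsilon t}\beta^*$.*

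The policy gives a common threshold to activities whose unit costs lie in one cell of a geometric grid with ratio $e^t$. It uses a finer grid on a small set of exceptional scales. Supplement D gives the proof.

## 5 Numerical Illustration

There is an elementary bound $\bar\Gamma_K(R)\le R^{1/K}$ for $K\ge1$. Bundle the activities into $K$ groups whose unit costs differ by at most the factor $R^{1/K}$. This raises the cost function by at most that factor. Table 1 compares this bound with Corollary 1(i).

| Guarantee $\gamma$ | $\Psi^{-1}(\gamma)$ | Sharp rate $\log 10/\Psi^{-1}(\gamma)$ | Elementary rate $\log10/\log\gamma$ |
|---|---|---|---|
| 1.01 | 0.489 | 4.71 | 231 |
| 1.10 | 1.527 | 1.51 | 24.2 |
| 2 | 4.355 | 0.53 | 3.32 |

*Table 1. Thresholds required per tenfold increase in $R$, as $R\to\infty$.*

For a small tolerance $\delta$, we have $\Psi^{-1}(1+\delta)\sim\sqrt{24\delta}$. The sharp rates are asymptotic. They are not guarantees for a particular value such as $R\approx33$ in the food bank example.

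## 6 Concluding Remarks

In the Brownian model, the gain from dynamic engagement over the best fractional static policy can grow almost like the square root of the penalty-to-cost ratio, and no faster. The nested structure is needed to secure near-optimal cost on every menu. Bundling reduces the number of thresholds to order $\log R$, however many activities there are. In the regime of Theorem 2, fractional intensities, non-nested combinations and history dependence do not improve the leading term of the worst case.

Like the theorems of Ata et al. (2023), these results concern the workload problem. We have not proved a limit theorem for the queueing network. We also leave open the exact exponent for each fixed $K\ge1$, and the regime $K/\log R\to\infty$.

---

# Supplement: Proofs

## A Proofs of the Results in Section 3

**Proof of Lemma 1.** For $b\in\mathbb R$, let $y$ solve (2) with $b$ in place of $\beta_S$. The right side is Lipschitz in $y$ on bounded intervals of $w$. So the solution is global and depends continuously on $b$.

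Put $\nu(w)=\exp\int_0^w(\psi_S(y(x))-x)\,dx$. Differentiating (2) gives, almost everywhere,
$$(\nu y')'=\nu y,\qquad (\nu yy')'=\nu(y^2+y'^2). \tag{A1}$$
The first equation is linear and $y(0)\ne0$, so $y$ and $y'$ never vanish together. Hence $\nu yy'$ is strictly increasing. Once it is positive, $y$ never changes sign again.

Consider the set of $b$ for which $y$ and $y'$ are both positive at some point, and the set for which both are negative at some point. These sets are open and disjoint. The first contains all very negative $b$, since then $y'(0)>0$. The second contains every $b>2R+\max_{[0,R]}|\phi_S|$, since then $y$ crosses zero before $w=1$.

Because $\mathbb R$ is connected, some $b=\beta_S$ lies in neither set. For this value, $\nu yy'$ is nonpositive and strictly increasing, hence negative. Thus $y>0$ and $y'<0$. If $y(\infty)>0$, then (2) would give $y'\to+\infty$. So $y(\infty)=0$.

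Let $f(w)=-\int_0^wy\le0$. By (2), for every $\theta\in S$,
$$f''(w)+(\theta-w)f'(w)+c(\theta)\ge\beta_S.$$
If $S=\{\theta_0,\dots,\theta_L\}$, this holds for all $\theta\in A$, because $c$ is linear between these points. Since $f'$ is bounded and $f'(0)=-R$, Itô's formula gives
$$\mathbb E\Big[\int_0^Tc(\theta(r))\,dr+RU(T)\Big]\ge\beta_ST-\mathbb Ef(W(T))\ge\beta_ST .$$

For the step function $\theta(w)=\psi_S(y(w))$, equation (2) reads $-(y\nu)'=(\beta_S-c(\theta))\nu$. Therefore
$$y(w)\nu(w)=\int_w^\infty\big(\beta_S-c(\theta(x))\big)\nu(x)\,dx. \tag{A2}$$
Taking $w=0$ and using (1) shows that this policy costs $\beta_S$. ∎

**Proof of Lemma 2.** For $x\ge w$, equation (2) gives
$$-\frac{d}{dx}\big[y_S(x)g(\vartheta-x)\big]\le(\beta_S-C)\,g(\vartheta-x).$$
Integrate over $[w,\infty)$ and divide by $\Phi(\vartheta-w)$. The reversed case is identical. ∎

## B Proof of Theorem 1

Write $\beta=\beta^*$. We begin with two observations.

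First, apply Lemma 2 with $\vartheta=\theta_0$ and $C=0$ at the point where $y=1$. Also use $y'<0$ in (2). These give
$$\beta\ge h(\theta_0)>\max\{\tfrac12,-\theta_0\},\qquad \phi(v)>-\beta\quad(0<v\le R). \tag{B1}$$

Second, suppose that activities $1,\dots,L-1$ always run and activity $L$ runs below $\tau=\eta_L^{-1/2}$. The density in (1) is proportional to $g(w-\theta_{L-1})e^{-\eta_L(\tau-w)^+}$. As $\eta_L\to\infty$ with the other data fixed, the cost tends to
$$c(\theta_{L-1})+c_Lh(\theta_{L-1}). \tag{B2}$$

**On/off policies.** Doing nothing costs $Rh(\theta_0)\le R\beta$. Conversely, take $L=1$, $c_1=1$ and $\eta_1\to\infty$. Then $\beta\to h(\theta_0)$ by (B1) and (B2), while the cost of always running the activity diverges. Thus $\bar\Gamma_0(R)=R$.

**Lower bound on $\Gamma_0$.** For large $R$, choose $\vartheta>0$ with $g(\vartheta)=\sqrt{e/R}$, so that $\vartheta\sim\sqrt\ell$. Take
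$$\theta_0=-1,\qquad \theta_1=\vartheta,\qquad c_1=1,\qquad c_2=\vartheta\sqrt{R/e}<R.$$
By (B2), a sufficiently large $\eta_2$ gives
$$\beta\le\vartheta+2+c_2h(\vartheta)=(2+o(1))\vartheta.$$

A constant drift $\theta\le\vartheta$ costs at least $Rg(\vartheta)=e\sqrt{R/e}$. A constant drift $\vartheta+x/\vartheta$ with $x\ge0$ costs at least
$$\sqrt{R/e}\,\Big(x+e^{1-x-x^2/(2\vartheta^2)}\Big)\ge(2-o(1))\sqrt{R/e}.$$
The last inequality is immediate for $x\ge2$. For $x\le2$ it follows from $x+e^{1-x}\ge2$. Dividing by $\beta$ proves the lower bound.

**Upper bound on $\Gamma_0$.** All error terms below are uniform over instances. Let $\theta_s$ minimize $c+Rh$ on $A$, and put $a=-Rh'(\theta_s)\in(0,R)$. By convexity, $\theta_s$ maximizes $a\theta-c(\theta)$ on $A$ and minimizes $a\theta+Rh(\theta)$ on $\mathbb R$. Hence
$$\beta_0\le a\theta+Rh(\theta)-\phi(a)\qquad\text{for every }\theta\in\mathbb R. \tag{B3}$$

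Note that $Rh(\sqrt{2\ell})\le1$. If $a\le\beta\sqrt R/\ell^2$, then (B1) and (B3) with $\theta=\sqrt{2\ell}$ give $\beta_0/\beta=O(\sqrt R/\ell^{3/2})$, which suffices. So assume $a>\beta\sqrt R/\ell^2$. In particular, $a\to\infty$.

Define $\vartheta$ by $\phi(a)=\theta_0+\vartheta(a-1)$. If $\vartheta\ge\sqrt{2\ell}$, the same choice of $\theta$ gives $\beta_0\le\sqrt{2\ell}+1+\beta$, which also suffices. So assume $\vartheta<\sqrt{2\ell}$.

Since $\phi$ is convex and $\phi(1)=\theta_0<0$, we have $\phi(v)\le\vartheta(v-1)$ on $[1,a]$. Where $1\le y\le a$, equation (2) therefore gives
$$-(y-1)'\le\beta-w+(\vartheta-w)(y-1).$$
Let $y(w_a)=a$. Multiply by $\exp\int_{w_a}^w(\vartheta-x)\,dx$ and integrate from $w_a$ to the point where $y=1$. Since $w_a\ge0$, we obtain
$$a-1\le\int_0^\infty(\beta-x)^+e^{\vartheta x-x^2/2}\,dx. \tag{B4}$$
The right side is at most $\beta/h(\vartheta)$. Thus $h(\vartheta)\le2\ell^2/\sqrt R$, which implies $\vartheta\ge(1-o(1))\sqrt\ell$.

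Now multiply (B4) by $g(\vartheta)$. For $x\ge\vartheta-\sqrt\vartheta$ use $(\beta-x)^+\le\beta^2/(4x)$. For smaller $x$ use $(\beta-x)^+\le2\beta^2$, which follows from (B1). This gives
$$(a-1)g(\vartheta)\le\frac{\beta^2}{4(\vartheta-\sqrt\vartheta)}+2\beta^2\Phi(-\sqrt\vartheta).$$
Since $a\to\infty$ and $\vartheta\to\infty$, it follows that
$$a\,h(\vartheta)\le(1+o(1))\frac{\beta^2}{4\vartheta}. \tag{B5}$$

Because $h'(\theta)/h(\theta)\le-\theta$, we have $h(\vartheta+x/\vartheta)\le h(\vartheta)e^{-x}$ for $x\ge0$. Put $\xi=R\vartheta h(\vartheta)/a$. Then (B1) and (B3) give
$$\beta_0\le\beta+\vartheta+\frac a\vartheta\min_{x\ge0}\{x+\xi e^{-x}\}.$$
The minimum is $\xi$ for $\xi\le1$ and $1+\log\xi$ otherwise. In both cases it is at most $2\sqrt{\xi/e}$. By (B5),
$$\beta_0\le\beta+\vartheta+2\sqrt{\frac{R\,a\,h(\vartheta)}{e\vartheta}}\le\beta+\sqrt{2\ell}+(1+o(1))\frac{\beta}{\vartheta}\sqrt{\frac Re}.$$
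Since $\beta>1/2$ and $\vartheta\ge(1-o(1))\sqrt\ell$, the upper bound follows. ∎

## C Proof of Proposition 1

We first record some properties of $\Psi$. We have $\Psi(t)=\mathbb Ee^{tV}$ for $V$ uniform on $[-\frac12,\frac12]$. So $\log\Psi$ is convex and increasing on $[0,\infty)$, with $0\le\log\Psi(t)\le t/2$. In particular, $t\log\Psi(t)$ is convex. Euler's product $\Psi(t)=\prod_{j\ge1}(1+t^2/(2\pi j)^2)$ gives
$$\log\Psi(\lambda t)\ge\lambda^2\log\Psi(t)\qquad(0\le\lambda\le1). \tag{C1}$$

In this section $\varepsilon$ is fixed, $\ell$ is large, and error terms are uniform in $K$.

**Step 1: The menu.** Put $s_0=\varepsilon\ell$ and $x_0=\sqrt{s_0}$. On $[s_0,\ell]$, define
$$\rho(s)=1-\frac{s-s_0}{\ell},\qquad M(s)=\Big(s_0+2\int_{s_0}^s\rho^2\Big)^{1/2},\qquad z_\circ=\frac M\rho,\qquad w_\circ(s)=\int_s^\ell\frac{dr}{z_\circ(r)}.$$
Let $\vartheta=x_0+w_\circ(s_0)$ and $G=z_\circ+w_\circ-\vartheta$. Then
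$$\varepsilon\le\rho\le1,\qquad x_0\le M\le\sqrt{3\ell},\qquad \vartheta=O(\sqrt\ell),\qquad G(s_0)=0.$$
Direct differentiation gives
$$\dot M=\frac{M}{z_\circ^2},\qquad \dot G=\frac{M}{\ell\rho^2},\qquad\text{and hence}\qquad \dot M\,\dot G=\frac1\ell . \tag{C2}$$
In particular, $\dot G$ is positive and increasing.

Set $\chi(y)=0$ on $[0,e^{s_0}]$ and $\chi(y)=yG(\log y)$ on $[e^{s_0},R]$. This function is convex. On the second interval,
$$\chi''(y)=\frac{\dot G(\log y)+\ddot G(\log y)}{y}\ge\frac{\dot G(\log y)}y. \tag{C3}$$
Interpolate $\chi$ linearly between $0$ and knots $e^{s_0}=c_2<\dots<c_L<R$, with $R$ as the last knot. Choose the knots so close together that the interpolant $\hat\chi$ satisfies
$$\chi(y)\le\hat\chi(y)\le\chi(y)+y/\ell.$$
On $[0,R]$ we can write $\hat\chi(y)=\sum_{l\ge2}\eta_l(y-c_l)^+$ with all $\eta_l>0$.

The menu consists of these activities and a cheap one with $c_1=1$ and $\eta_1=\vartheta+1$. We take $\theta_0=-1$. Thus
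$$\phi(y)=-y+(\vartheta+1)(y-1)^++\hat\chi(y).$$
Finally, put $b=e^{s_0}g(x_0)=e^{s_0/2}/\sqrt{2\pi}$.

**Step 2: The optimal cost is at most $(1+o(1))b$.** Since $\vartheta=o(b)$, we may assume $\beta^*>\vartheta+1$. Let $w,z$ be the functions in (3) for the full menu. On $[s_0,\ell]$,
$$z>\vartheta+G-w=z_\circ-(w-w_\circ).$$
So $w-w_\circ$ has a positive derivative at each of its zeros. It vanishes at $\ell$, and hence $w(s_0)\le w_\circ(s_0)=\vartheta-x_0$.

We also have $\phi(v)\ge\vartheta v-(\vartheta+1)$ for all $v$. Lemma 2 gives
$$\beta^*\le\vartheta+1+e^{s_0}h(x_0)=(1+o(1))b. \tag{C4}$$

**Step 3: Few levels approximate $\phi$ poorly.** The ratio $\dot G(\ell)/\dot G(s_0)$ is at most $\sqrt3\,\varepsilon^{-5/2}$. So there is a $J\ge\varepsilon^{-2}$, depending only on $\varepsilon$, such that $[s_0,\ell]$ splits into at most $J$ intervals on each of which $\min\dot G\ge(1-\varepsilon)\max\dot G$.

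Let $S\subset A$ with $|S|\le K+1$. Define
$$F(y)=\vartheta y+\chi(y)+y/\ell-\phi_S(y),\qquad E(s)=e^{-s}F(e^s).$$
Since $\phi_S\le\phi$, we have $F\ge0$ on $[0,R]$. The function $\phi_S$ has at most $K$ kinks. Cutting at their logarithms too, we obtain at most $K+J$ intervals.

Fix one such interval $I$, and let $a=\min_I\dot G$. Let $y_*=e^{s_*}$ minimize $F$ over $\{e^s:s\in I\}$. On this range, $F''(y)\ge a/y$ by (C3), and $F'(y_*)(y-y_*)\ge0$. Taylor's formula gives
$$F(y)\ge a\big(y\log(y/y_*)-y+y_*\big).$$
Equivalently, $E(s)\ge a(s-s_*-1+e^{s_*-s})$. If the midpoint of $I$ is $s_*+m$, then
$$\frac1{|I|}\int_IE\ge a\big(m-1+e^{-m}\Psi(|I|)\big)\ge a\log\Psi(|I|).$$

The lengths $|I|$ sum to $(1-\varepsilon)\ell$. By (C2), Jensen's inequality and (C1),
$$\int_{s_0}^\ell\dot M E\ge\frac{1-\varepsilon}{\ell}\sum_I|I|\log\Psi(|I|)\ge\Lambda,\qquad \Lambda:=(1-\varepsilon)^4\log\Psi\Big(\frac\ell{K+J}\Big). \tag{C5}$$
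Note that $\Lambda\le\ell/(2J)\le\varepsilon s_0/2$.

**Step 4: The approximation error raises the cost.** We show that
$$\log(\beta_S/b)\ge(1-\varepsilon)\Lambda-o(1). \tag{C6}$$
This is immediate if $\beta_S>be^{s_0/4}$. Otherwise, $\beta_Se^{-s}\le e^{-s_0/4}\le1/\ell$ on $[s_0,\ell]$.

Put $\Delta=w_S-w_\circ$. By (3),
$$z_S\le z_\circ-\Delta-E+2/\ell.$$
Since $z\mapsto1/z$ is convex,
$$-\dot\Delta=\frac1{z_S}-\frac1{z_\circ}\ge\frac{z_\circ-z_S}{z_\circ^2}\ge\frac{\Delta+E-2/\ell}{z_\circ^2}.$$
By (C2), this says that $-\frac{d}{ds}(M\Delta)\ge\dot M(E-2/\ell)$. Integrate, using $\Delta(\ell)=0$ and (C5):
$$x_0\Delta(s_0)\ge\Lambda':=\Lambda-2\sqrt{3/\ell}.$$

For $0<v\le e^{s_0}$ we have $\phi_S(v)\le\vartheta v$. Lemma 2, the monotonicity of $h$, and $h\ge g$ now give
$$\beta_S\ge e^{s_0}h\big(x_0-\Delta(s_0)\big)\ge e^{s_0}g\Big(x_0-\frac{\Lambda'}{x_0}\Big)=b\exp\Big(\Lambda'-\frac{\Lambda'^2}{2s_0}\Big).$$
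Since $|\Lambda'|\le\varepsilon s_0$, this proves (C6). The proposition follows from (C4), (C6) and Lemma 1. ∎

## D Proof of Proposition 2

We first prove three lemmas. Write $\beta=\beta^*$, and let $\nu$ be the density in (1) under $\theta^*$. Define
$$u(w)=\theta^*(w)-w,\qquad z(w)=-\frac{y'(w)}{y(w)},\qquad \bar w=\inf\{w\ge0:u(w)\le0\}.$$
The function $\theta^*$ is nonincreasing and right-continuous. Hence $u(w)\ge\bar w-w$ for $w<\bar w$, and $u(w)\le\bar w-w$ for $w\ge\bar w$.

**Lemma 3.**

*(i) The function $z$ is nonincreasing, and $z\le1+u^+$.*

*(ii) We have $z(w)\ge\bar w-w$ and $\bar w\le\sqrt{2\ell}$.*

*(iii) We have $y(\bar w)\le2\beta$.*

**Proof.** By (A1), almost everywhere,
$$z'=z^2-uz-1. \tag{D1}$$
Suppose the right side is positive at some $w_0$. For $w\ge w_0$ we have $z'\ge z^2-u(w_0)z-1$, so $z$ blows up at a finite point. This is impossible. Thus $z^2-uz-1\le0$ everywhere, which gives (i).

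Suppose $z(w_0)<\bar w-w_0$. As long as $z<\bar w-w\le u$, equation (D1) gives $z'\le-1$. So this inequality persists, and $z(\bar w)<0$, a contradiction.

Integrating $z\ge\bar w-w$ gives $y(\bar w)\le Re^{-\bar w^2/2}$. If $\bar w>0$, some activity runs at every $w<\bar w$, because $\theta_0<0$. Then $y(\bar w)\ge c_1\ge1$, which completes (ii).

Finally, $\nu(\bar w+x)\le\nu(\bar w)e^{-x^2/2}$ for $x\ge0$. So (iii) follows from (A2). ∎

The next lemma shows that very large drifts are of little use.

**Lemma 4.** *Let $\ell\ge1$ and $\lambda\ge10$. If $\theta_m\ge\lambda\sqrt\ell$, then deleting activities $m+1,\dots,L$ multiplies the optimal cost by at most $Qe^{5\ell/\lambda}$, where $Q=1+3/\lambda+e^{-\ell/2}$.*

**Proof.** Let $\tau=\tau_m$ and $d=2\sqrt\ell/\lambda$. We have $\bar w\ge\min\{\tau,\theta_m\}$, so Lemma 3(ii) gives $\tau\le\bar w\le\sqrt{2\ell}$.

Consider the policy $\tilde\theta$ that uses $\theta_m$ below $\tau+d$ and $\theta^*(w-d)$ at $w\ge\tau+d$. It uses no deleted activity. Normalize its density so that
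$$\tilde\nu(w+d)=\nu(w)e^{-d(w-\tau)}\qquad(w\ge\tau).$$
Put $v=\theta_m-\tau-d\ge(1-2/\lambda)\theta_m$. For $w\le\tau+d$ we have
$$\tilde\nu(w)\le\nu(\tau)e^{-v(\tau+d-w)}.$$
Also $vd\ge3\ell/2$. Since $y'(\tau)<0$, equation (2) gives $c(\theta_m)-\beta\le c_m\theta_m$.

Let $b=Qe^{5\ell/\lambda}\beta$. These estimates and $c_m\ge1$ give
$$R\tilde\nu(0)+\int_0^{\tau+d}(c(\theta_m)-b)\tilde\nu\le\Big(e^{-\ell/2}+\frac{c_m\theta_m}{v}\Big)\nu(\tau)\le Qc_m\nu(\tau). \tag{D2}$$
By (A2) at $w=\tau$,
$$Qc_m\nu(\tau)+\int_{\tau+d}^\infty c(\tilde\theta)\tilde\nu\le Q\Big(c_m\nu(\tau)+\int_\tau^\infty c(\theta^*)\nu\Big)=Q\beta\int_\tau^\infty\nu. \tag{D3}$$

The function $\nu(\bar w+x)e^{x^2/2}$ is nonincreasing for $x\ge0$. So under $\nu$, the conditional mean of $W-\bar w$ given $W\ge\bar w$ is at most the half-normal mean, which is below one. The conditional mean of $W-\tau$ given $W\ge\tau$ is therefore at most $\bar w+1$. By Jensen's inequality,
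$$\int_{\tau+d}^\infty\tilde\nu\ge e^{-d(\bar w+1)}\int_\tau^\infty\nu\ge e^{-5\ell/\lambda}\int_\tau^\infty\nu .$$
Together with (D2) and (D3), this gives $R\tilde\nu(0)+\int_0^\infty(c(\tilde\theta)-b)\tilde\nu\le0$. By (1), the policy costs at most $b$. ∎

A *bundle* $P$ is a nonempty set of consecutive activities. Its size and unit cost are
$$\eta_P=\sum_{l\in P}\eta_l,\qquad c_P=\frac1{\eta_P}\sum_{l\in P}\eta_lc_l.$$
We call $\log c_l$ the *position* of activity $l$.

**Lemma 5.** *Take a set of consecutive activities of total size $\eta$, and let $t>0$. Some translate of the grid $t\mathbb Z$ divides them, by position, into bundles satisfying*
$$\sum_P\sum_{l\in P}\eta_l\log\frac{c_P}{c_l}\le\eta\log\Psi(t).$$

**Proof.** Translate the grid uniformly at random. Let $m_P$ be the midpoint of the cell of $P$, and put $V_l=\log c_l-m_P$ for $l\in P$. Each $V_l$ is uniform on $[-t/2,t/2]$. Apply $\log x\le x-1$ with $x=c_Pe^{-m_P}/\Psi(t)$:
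$$\sum_{l\in P}\eta_l\log\frac{c_P}{c_l}\le\sum_{l\in P}\eta_l\Big(\log\Psi(t)+\frac{e^{V_l}}{\Psi(t)}-1-V_l\Big).$$
The expression in parentheses has mean $\log\Psi(t)$. Sum over the bundles and take expectations. ∎

**Proof of Proposition 2.** We let $k\to\infty$. Implied constants depend only on $\varepsilon$ and $t_0$. Put
$$\gamma=\Psi(t)e^{\varepsilon t},\qquad B=tk^{1/2},\qquad r=tk^{1/4},\qquad Z=t^{1/2}k^{3/8}.$$
Then $\varepsilon t\le\log\gamma\le2t$.

If some $\theta_m\ge k^2\sqrt\ell$, take the first such $m$ and delete the later activities. By Lemma 4, this multiplies the optimal cost by $e^{o(t)}$. We may therefore assume $\theta_{L-1}<k^2\sqrt\ell$. From now on, all notation refers to this reduced instance. It suffices to find a threshold policy with $k+o(k)$ thresholds and cost at most $(1+o(1))\gamma\beta$.

**Step 1: Good blocks.** In Steps 1–3 we regard $z$ and $u$ as functions of $s=\log y$. Both are nondecreasing in $s$. Put
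$$w_1=\bar w+\sqrt k,\qquad s_1=\log y(w_1),\qquad \mathcal R=(s_1,\log c_L]\cap[0,\ell].$$
A *block* is an interval $[a,b]=[iB,(i+1)B]$ with $i\ge0$ an integer. Call it *good* if
$$b<\min\{\log c_L,\ \ell-\log\gamma\},\qquad z(a)\ge Z,\qquad \max\Big\{\frac{z(b)}{z(a)},\frac{u(b)}{u(a)}\Big\}\le1+k^{-1/4}.$$

Only $O(k^{1/4}\log k)$ blocks that meet $\mathcal R$ fail to be good:

- The first condition excludes $O(1)$ of them.
- By Lemma 3, $z<Z$ requires $w>\bar w-Z$, and $z\le1$ when $w\ge\bar w$. Since $|ds|=z\,|dw|$, the interval $\{s\ge s_1:z(s)<Z\}$ has length at most $Z^2+\sqrt k$. So the second condition excludes $O(k^{1/4})$ blocks.
- On the remaining blocks, $z$ and $u$ lie between $Z-1$ and $1+k^2\sqrt\ell$. The ratio of these bounds is $O(k^3)$. By monotonicity, the third condition excludes $O(k^{1/4}\log k)$ blocks.

Equation (D1) gives $\dot z=u-z+1/z$. On a good block this implies $z(b)\ge B(u(a)-z(b))$, so $u(a)\le2z(b)$. The total size of the activities positioned in the interior of the block is therefore at most
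$$u(b)-u(a)\le4k^{-1/4}z(a). \tag{D4}$$

**Step 2: The bundles.** The *core* of a good block is $[a+r,b-r]$. We partition the activities into three kinds of bundles.

1. The *cheap* bundle contains all activities with position at most $s_1$.
2. In each core, form *coarse* bundles by Lemma 5. There are at most $\sqrt k$ good blocks. Each has at most $(B-2r)/t+2\le\sqrt k$ coarse bundles.
3. The rest of $\mathcal R$ consists of $O(\sqrt k)$ intervals of total length $O(tk^{3/4}\log k)$. Cut them into pieces of length at most $\varepsilon t$. These pieces define the *fine* bundles.

There are at most $k+O(k^{3/4}\log k)$ bundles in all. Let $S$ consist of $\theta_0$ and the drifts $\theta_l$ for which $l$ is the last activity of a bundle. The optimal policy for $S$ in Lemma 1 is a threshold policy with at most one threshold per bundle.

Put $\tilde y=y_S/\gamma$ and $\tilde\beta=\beta_S/\gamma$. Then
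$$-\tilde y'=\tilde\beta+\tilde\phi(\tilde y)-w\tilde y,\qquad \tilde\phi(v)=\theta_0v+\sum_P\eta_P(v-c_P/\gamma)^+. \tag{D5}$$
We will show that $\tilde\beta\le(1+2/\sqrt k)\beta$. We may assume $\tilde\beta>\beta$.

For each bundle, define
$$E_P(s)=\eta_P\big(1-c_Pe^{-s}/\gamma\big)^+-\sum_{l\in P}\eta_l\big(1-c_le^{-s}\big)^+.$$
Suppose the positions in $P$ span $[\alpha,\alpha']$. The following facts are immediate from the definition.

- We have $|E_P|\le\eta_P$, and $E_P=0$ below $\alpha-\log\gamma$.
- We have $E_P\ge0$ outside $(\alpha,\alpha')$, and $E_P(s)\le\eta_Pe^{\alpha'-s}$ for $s\ge\alpha'$.
- For a fine bundle, $c_P/\gamma\le c_l$ for all $l\in P$. Hence $E_P\ge0$ everywhere.

Direct integration also gives
$$\int_{\mathbb R}E_P=\eta_P\log\gamma-\sum_{l\in P}\eta_l\log\frac{c_P}{c_l}. \tag{D6}$$

**Step 3: We have $\tilde y(\bar w)\le y(\bar w)$.** Let $\bar s=\log y(\bar w)$. If $\bar s\ge\ell-\log\gamma$, the claim follows from $\tilde y\le R/\gamma$.

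Otherwise, for $s\in[\bar s,\ell-\log\gamma]$, put
$$\tilde w(s)=w_S(s+\log\gamma),\qquad \tilde z(s)=z_S(s+\log\gamma),\qquad \Delta(s)=\tilde w(s)-w(s).$$
By (3),
$$-\dot\Delta=\frac1{\tilde z}-\frac1z,\qquad \tilde z>z+\sum_PE_P-\Delta. \tag{D7}$$
At $s=\ell-\log\gamma$ we have $\Delta<0$. We follow $\Delta$ as $s$ decreases to $\bar s$. Every good block lies in this range, because $z(\bar s)\le1<Z$.

Outside the cores, every $E_P$ is nonnegative. There, (D7) shows that $\dot\Delta>0$ at each zero of $\Delta$. So the inequality $\Delta\le0$ is preserved between good blocks, and across good blocks whose core contains no activity.

It remains to treat a good block $[a,b]$ whose core contains activities of total size $\eta>0$. Assume $\Delta(b)\le0$. Let $E$ be the sum of $E_P$ over the coarse bundles of this block. All other $E_P$ are nonnegative on $[a,b]$. By (D6), Lemma 5 and the facts in Step 2,
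$$|E|\le\eta,\qquad \int_a^b|E|\le\eta(3t+1),\qquad \int_a^bE\ge\eta(\varepsilon t-e^{-r})\ge\frac{\varepsilon\eta t}2. \tag{D8}$$

Put $m_0=\varepsilon\eta/(4\sqrt k)$, so that $m_0B=\varepsilon\eta t/4$. By (D4), $z+E-m_0=(1+o(1))z(a)$ uniformly on the block. Wherever $\Delta\le m_0$, inequality (D7) gives
$$-\dot\Delta\le\frac{m_0-E}{z\,(z+E-m_0)}.$$
Consequently, as long as $\Delta\le m_0$ on $[s,b]$,
$$\Delta(s)\le\frac1{z(a)^2}\Big(\int_s^b(m_0-E)+o(\eta t)\Big). \tag{D9}$$
By (D8), the right side is $O(\eta t/Z^2)=O(\eta k^{-3/4})$. For large $k$ this is less than $m_0/2$. So $\Delta$ never reaches $m_0$ on the block, and (D9) holds at $s=a$. By (D8) again,
$$\Delta(a)\le\frac{\eta t}{z(a)^2}\Big(\frac\varepsilon4-\frac\varepsilon2+o(1)\Big)<0.$$

We conclude that $\Delta(\bar s)\le0$. Since $\tilde y$ is decreasing, this is the claim.

**Step 4: Conclusion.** Let $w\in[\bar w,w_1)$. At $w$, the policy $\theta^*$ runs every activity in the cheap bundle. Every other activity that it runs has position below $\bar s$, and so belongs to a fine bundle. Comparing bundle by bundle, we obtain
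$$\tilde\phi(v)\ge\theta^*(w)v-c(\theta^*(w))\qquad\text{for all }v>0.$$

Put $D=y-\tilde y$. Equations (2) and (D5) give $D'+uD\ge\tilde\beta-\beta$, that is,
$$(\nu D)'\ge(\tilde\beta-\beta)\nu\qquad\text{on }[\bar w,w_1).$$
By Step 3, $D(\bar w)\ge0$. Since $\nu$ is nonincreasing on this interval,
$$D(w_1)\ge(\tilde\beta-\beta)\sqrt k.$$
On the other hand, $\tilde y>0$ and Lemma 3(iii) give $D(w_1)<y(\bar w)\le2\beta$. Thus $\beta_S\le(1+2/\sqrt k)\gamma\beta$.

Including the factor $e^{o(t)}$ from the deletion of activities, the cost is at most $\Psi(t)e^{2\varepsilon t}$ times the original optimal cost for large $k$. The number of thresholds is at most $(1+\varepsilon)k$. ∎

## E Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $H=\log\Psi(\ell/K)$. Since $\log\Psi$ is convex and vanishes at zero, the condition $\ell/K\ge t_0$ implies
$$\max\{1,\ell/K\}\le CH$$
for a constant $C=C(t_0)$. Fix $\varepsilon\in(0,1/2)$.

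For large $K$ we have $R\ge R_0$. Proposition 1 and (C1) give
$$\log\Gamma_K(R)\ge\Big((1-\varepsilon)^5\frac{K^2}{(K+J)^2}-C\varepsilon\Big)H.$$
Next apply Proposition 2 with $t=(1+\varepsilon)\ell/K$, so that $(1+\varepsilon)k=K$. Using (C1) again, for large $K$,
$$\log\bar\Gamma_K(R)\le\big((1+\varepsilon)^2+4C\varepsilon\big)H.$$
Since $\Gamma_K\le\bar\Gamma_K$, letting $K\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

**Proof of Corollary 1.** By Theorem 2, both ratios tend to $\Psi(t)$ whenever $R\to\infty$ and $\ell/K\to t\in(0,\infty)$. They are nonincreasing in $K$, and $\Psi$ is continuous and strictly increasing. This gives (i).

For (ii), note that $\log\Psi(t)\sim t/2$ as $t\to\infty$. Proposition 1 shows that the lower limit is at least $(1-\varepsilon)^5/(2(K+J))>0$. The behavior as $K\to\infty$ follows from the uniformity in Theorem 2. ∎
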